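# The Effective Compression Rate of Convolutional Approximate Message-Passing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This letter determines how many of its measurements convolutional approximate message-passing (CAMP) can use. The answer is an effective compression rate $\delta_*$, defined by one trigonometric inequality on the tap coefficients. CAMP recovers every signal whose threshold for approximate message-passing (AMP) is below $\delta_*$. For weak noise, it then converges without damping to the fixed point of orthogonal/vector AMP. Conversely, no uniformly Lipschitz thresholding functions let it recover a signal of density above $\delta_*$ together with its support. Thus, $\delta_*$ is exactly the supremum of the recoverable signal densities. It can be far below the true compression rate: mixing Gaussian measurements with a square Gaussian matrix divides it by three.

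## I. Introduction

Approximate message-passing (AMP) [1] recovers a sparse $N$-dimensional signal from $M=\delta N$ linear measurements. For Gaussian sensing matrices, its state evolution (SE) [2] gives the exact trade-off between sparsity and the compression rate $\delta$. Orthogonal/vector AMP (OAMP/VAMP) [3], [4] handles right-orthogonally invariant matrices at the cost of a matrix inversion. Its noiseless trade-off does not depend on the non-zero singular values [5].

Convolutional AMP (CAMP) [6] avoids the inversion by filtering all past messages. Its errors are asymptotically Gaussian for every spectrum, but they need not become small. Takeuchi proved that CAMP attains the replica Bayes-optimal performance *if* its SE converges and the fixed point is unique [7]. He analyzed convergence for Gaussian signals, where the SE is linear [8]. Related algorithms were derived in [9], [10], and [10] left their instability open. Memory AMP [11], [12] secures convergence through a different algorithm with optimized damping. For CAMP with sparse signals, neither a convergence theorem nor an impossibility theorem appears to be known.

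This letter asks how many Gaussian measurements a given sensing matrix is worth to CAMP. The answer $\delta_*N$ can be read off from the tap coefficients $\{g_t\}$. Up to a convergence requirement, $\delta_*$ is the supremum of the $r$ satisfying
$$
\Phi_r(\theta)=1-\sum_{t=0}^\infty g_t\,r^{t+1}\frac{\cos\{(t+\frac12)\theta\}}{\cos(\theta/2)}>0\quad\text{for all }\theta\in[0,\pi].\tag{1}
$$
Theorems 1 and 2 prove global convergence below $\delta_*$. Theorem 3 is a converse for arbitrary thresholding functions, and Theorem 4 shows that the two sides meet. Section V evaluates $\delta_*$. For the matrices of [6] with condition number $\kappa$, it equals $\delta$ for small $\kappa$ and behaves as $0.628\,\delta/\ln\kappa$ for large $\kappa$.

The direct part combines Robertson's representation of typically real functions [13] with a hereditary calculus in the sense of Agler [14]. Theorem 2 also borrows the sufficient-statistic viewpoint of [15]. All results concern the SE, so the large system limit is taken before the number of iterations grows.

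## II. Measurement Model

The measurements are
$$
\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol w,\qquad \boldsymbol w\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I_M),
$$
with $\sigma\ge0$ and independent $\boldsymbol A,\boldsymbol x,\boldsymbol w$. The elements of $\boldsymbol x$ are independent copies of a variable $X$ with zero mean, unit variance, and a finite $(2+\epsilon)$th moment.

In the singular-value decomposition $\boldsymbol A=\boldsymbol U\boldsymbol\Sigma\boldsymbol V^{\mathrm T}$, the matrix $\boldsymbol V$ is Haar-distributed and independent of $\boldsymbol U\boldsymbol\Sigma$. As $M=\delta N\to\infty$ with $\delta\in(0,1)$, the empirical eigenvalue distribution of $\boldsymbol A^{\mathrm T}\boldsymbol A$ converges almost surely to the law of a bounded variable $\lambda$ with $\mathbb E[\lambda]=1$. Write
$$
\eta(x)=\mathbb E[(1+x\lambda)^{-1}],\qquad \bar\delta=\mathbb P(\lambda>0)\le\delta .
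$$

Let $\mathrm{mmse}(s)$ be the minimum mean-square error of $X$ given $X+\sqrt sZ$, with independent $Z\sim\mathcal N(0,1)$. Define
$$
\chi(s)=\mathrm{mmse}(s)/s,\qquad \delta_{\rm BP}=\sup_{s>0}\chi(s).
$$
The belief-propagation (BP) threshold $\delta_{\rm BP}$ is the compression rate that Bayes-optimal AMP needs for noiseless recovery with a Gaussian matrix. Whenever the posterior mean is used as a denoiser, it is assumed Lipschitz for each $s$. This holds for bounded priors and for finite mixtures of zero-mean Gaussians, including the Bernoulli-Gaussian prior.

A prior is called *$\rho$-sparse* if $\mathbb P(X\ne0)=\rho\in(0,1)$ and $X$ has a bounded probability density given $X\neq0$. In that case $\chi(s)\to\rho$ as $s\to0$ [16], so that $\rho\le\delta_{\rm BP}$.

## III. Convolutional AMP

### A. Algorithm

Let $\{f_t\}$ be Lipschitz and non-affine. Starting from $\boldsymbol x_0=\boldsymbol 0$, CAMP computes
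$$
\boldsymbol x_{t+1}=f_t(\boldsymbol x_t+\boldsymbol A^{\mathrm T}\boldsymbol z_t),\qquad
\boldsymbol z_t=\boldsymbol y-\boldsymbol A\boldsymbol x_t+\sum_{\tau=0}^{t-1}\xi_\tau\cdots\xi_{t-1}\,g_{t-\tau-1}\boldsymbol z_\tau ,
$$
where $\xi_t$ is the average of the elements of $f_t'(\boldsymbol x_t+\boldsymbol A^{\mathrm T}\boldsymbol z_t)$. By [6, Theorem 2], the taps are determined near $y=0$ by
$$
T(y)=1-\sum_{t=0}^\infty g_ty^{t+1},\qquad \eta\!\left(\frac{y}{(1-y)T(y)}\right)=1-y.\tag{2}
$$
Equivalently, $T(y)=1/S(-y)$, where $S$ is the S-transform of $\lambda$ [17]. The same transform describes the fixed points in [18].

**Definition 1:** A number $r\in(0,1)$ is *admissible* if $T$ has radius of convergence larger than $r$ and (1) holds, with $\Phi_r(\pi)$ defined by continuity. The *effective compression rate* $\delta_*$ is the supremum of the admissible numbers.

Small $r$ is always admissible. AMP has $T(y)=1-y/\delta$, and hence $\delta_*=\delta$.

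### B. State Evolution

Define two power series in $y$ whose coefficients $\nu_j,F_j$ are polynomials in $\lambda$:
$$
\nu(y)=\frac1{(1-y)T(y)+y\lambda},\qquad F(y)=\{T(y)-\lambda\}\nu(y).
$$
Equation (2) states that $\mathbb E[T\nu]=1$. Thus,
$$
1+yF=T\nu,\quad 1-(1-y)F=\lambda\nu,\quad \mathbb E[F]=0,\quad \mathbb E[\lambda\nu]=1.\tag{3}
$$
Let $K(y,y')=\mathbb E[F(y)F(y')]$, $W(y,y')=\mathbb E[\lambda\nu(y)\nu(y')]$, and
$$
B=\frac{T(y')-T(y)}{y-y'},\qquad D=\frac{y(1-y')T(y')-y'(1-y)T(y)}{y-y'}.
$$
We have the partial fractions
$$
\begin{aligned}
(y-y')D\,\lambda\nu(y)\nu(y')&=(1-y')T(y')\nu(y')-(1-y)T(y)\nu(y),\\
(y-y')D\,\nu(y)\nu(y')&=y\nu(y)-y'\nu(y').
\end{aligned}
$$
Taking expectations and using (3) yields
$$
DW=1,\qquad DK=B.\tag{4}
$$
Moreover, $F$ has zero mean and equals $1/(1-y)$ on $\{\lambda=0\}$. On any disc where $F$ converges in $L^2$, the Cauchy–Schwarz inequality therefore gives
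$$
K(y,\bar y)=\mathbb E|F(y)|^2\ge\frac{1-\bar\delta}{\bar\delta\,|1-y|^2}.\tag{5}
$$

Let $Y$ be the weighted time shift, $(Yu)_t=\xi_{t-1}u_{t-1}$ with $(Yu)_0=0$. For a series $\Psi=\sum\Psi_{ij}y^iy'^j$ and a matrix $R$ indexed by time, write
$$
\Psi[R]=\sum_{i,j}\Psi_{ij}Y^iR\,(Y^{\mathrm T})^j .
$$
Each entry is a finite sum, and $(\Psi_1\Psi_2)[R]=\Psi_1[\Psi_2[R]]$. Call $\Psi$ *positive* if $(\Psi_{ij})\succeq0$. Positive series preserve $R\succeq0$, and their products are positive. Both $K$ and $W$ are positive.

Define the errors $\boldsymbol q_t=\boldsymbol x_t-\boldsymbol x$, $\boldsymbol h_t=\boldsymbol q_t+\boldsymbol A^{\mathrm T}\boldsymbol z_t$, and $\tilde{\boldsymbol q}=\boldsymbol q-Y\boldsymbol h$. With $\mathbf 1$ the all-one sequence, CAMP reads $T(Y)\boldsymbol z=\mathbf 1\boldsymbol w-\boldsymbol A\boldsymbol q$. Hence
$$
\boldsymbol V^{\mathrm T}\boldsymbol h=F(Y)\boldsymbol V^{\mathrm T}\tilde{\boldsymbol q}+\nu(Y)\mathbf 1\,\boldsymbol\Sigma^{\mathrm T}\boldsymbol U^{\mathrm T}\boldsymbol w,\tag{6}
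$$
where $\lambda$ is replaced by $\boldsymbol\Sigma^{\mathrm T}\boldsymbol\Sigma$.

We use the following SE result, from [6, Theorem 1] and [7, Theorem 1]. For fixed $t$, empirical averages of second-order pseudo-Lipschitz functions of $(\boldsymbol x,\boldsymbol h_0,\dots,\boldsymbol h_t)$ converge almost surely to expectations over $(X,h_0,\dots,h_t)$. Here $\{h_t\}$ is zero-mean Gaussian and independent of $X$. Also, $\xi_t$ converges to $\mathbb E[f_t'(X+h_t)]$. The covariance of $\{h_t\}$ follows from (6) by treating $\boldsymbol V^{\mathrm T}\tilde{\boldsymbol q}$ as an independent Gaussian process with the second moments of $\tilde{\boldsymbol q}$. For $\sigma=0$, the noise term in (6) is omitted.

From now on, $\xi_t$ denotes the limit. Let $X_0=0$, $X_{t+1}=f_t(X+h_t)$, $q_t=X_t-X$, and $\tilde q=q-Yh$. Let $H,Q,\tilde Q$ be the second-moment matrices of $h,q,\tilde q$, and let $J=\mathbf 1\mathbf 1^{\mathrm T}$. Stein's lemma gives $\mathbb E[\tilde q_th_{t'}]=0$ for all $t,t'$, and the SE is
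$$
H=K[\tilde Q]+\sigma^2W[J],\qquad \tilde Q=Q-(yy')[H].\tag{7}
$$
Write $s_t=H_{tt}$ and $e_t=Q_{tt}$, so that $e_0=1$. Step 1 in the proof of Theorem 3 shows that $s_t>0$ always holds.

## IV. Effective Compression Rate

### A. Dissipation Inequality

Let $\mathrm{Tr}_{n,\omega}R=\sum_{t=0}^n\omega^tR_{tt}$. The next lemma turns (1) into an inequality that holds however $\xi_t$ varies in time.

**Lemma 1:** Let $r$ be admissible.

1. $F$ and $\sqrt\lambda\,\nu$ converge in $L^2$ on a disc of radius larger than $r$. Furthermore, $T>0$ on $[0,r]$ and $r<\bar\delta$. In particular, $\delta_*\le\bar\delta$.
2. There is $d>r$ such that, if $\omega>0$ and $\omega\xi_t^2\le r^2$ for all $t$, then
$$
\mathrm{Tr}_{n,\omega}\{(d-yy')K\}[R]\le \mathrm{Tr}_{n,\omega}R\quad\text{for all $n$ and all }R\succeq0.\tag{8}
$$

*Proof:* For real $d$, define
$$
P_d=D-(d-yy')B=\frac{(y-d)T(y')-(y'-d)T(y)}{y-y'}.\tag{9}
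$$
At $y=re^{i\theta}$ we have $P_r(y,\bar y)=\mathrm{Re}\{e^{-i\theta/2}T(y)\}/\cos(\theta/2)=\Phi_r(\theta)$. By continuity, we can fix $d>r$ with $P_d(y,\bar y)>0$ on $|y|=r$.

Let $\varphi(y)=T(y)/(d-y)$. Then
$$
P_d=(d-y)(d-y')\frac{\varphi(y)-\varphi(y')}{y-y'},
$$
so that $m(\theta)=(2r/\pi)\sin\theta\,\mathrm{Im}\,\varphi(re^{i\theta})$ is positive on $(0,\pi)$. Let $p_\theta(y)=r^2-2ry\cos\theta+y^2$. Comparing Fourier sine coefficients gives Robertson's representation
$$
\varphi(y)=\varphi(0)+\int_0^\pi \frac{y}{p_\theta(y)}\,m(\theta)\,\mathrm d\theta,\qquad |y|<r .
$$
Taking the divided difference, we obtain
$$
P_d=(r^2-yy')\int_0^\pi\frac{d-y}{p_\theta(y)}\,\frac{d-y'}{p_\theta(y')}\,m(\theta)\,\mathrm d\theta .\tag{10}
$$
Thus, $P_d/(r^2-yy')$ is a positive series, and $P_d(y,\bar y)>0$ for $|y|\le r$. In particular, $\varphi$ is increasing on $[0,r]$, so that $T>0$ there.

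Let $\varrho_0>0$ be the radius of convergence of $\Gamma(\varrho)=\sum_j\mathbb E[F_j^2+\lambda\nu_j^2]\varrho^{2j}$, and suppose $\varrho_0\le r$. For $|y|<\varrho_0$, (4) gives $D(y,\bar y)>0$ and $B(y,\bar y)\ge0$. Then (9) implies $D(y,\bar y)\ge P_d(y,\bar y)>0$ on the closed disc $|y|\le\varrho_0$. By Parseval's identity,
$$
\Gamma(\varrho)=\frac1{2\pi}\int_0^{2\pi}\frac{B+1}{D}(\varrho e^{i\theta},\varrho e^{-i\theta})\,\mathrm d\theta .
$$
The right-hand side is analytic at $\varrho_0$. This contradicts Pringsheim's theorem, because $\Gamma$ has non-negative coefficients. Hence $\varrho_0>r$.

From (4), (9), and (10),
$$
1-(d-yy')K=P_dW=(r^2-yy')\Pi
$$
for a positive series $\Pi$. The first equality at $y=y'=r$ gives $K(r,r)<1/\{r(1-r)\}$, and (5) then gives $r<\bar\delta$. Finally, $R'=\Pi[R]\succeq0$ satisfies
$$
\mathrm{Tr}_{n,\omega}(r^2-yy')[R']\ge\sum_{t=0}^n\omega^t(r^2-\omega\xi_t^2)R'_{tt}\ge0,
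$$
which is (8). ∎

### B. Direct Theorems

**Theorem 1:** Let $0<\beta<r<\delta_*$. Suppose that $e_{t+1}\le\beta s_t$ and $|\xi_t|\le\beta$ for all $t$. Then
$$
s_t\le c\,\{(\beta/r)^t+\sigma^2\},\tag{11}
$$
where $c$ depends only on $\beta$, $r$, and the spectrum.

Up to the constant, (11) is the bound for AMP with a Gaussian matrix of compression rate $r$.

*Proof:* By increasing $r$, we may assume that it is admissible. Let $\omega=r/\beta$, so that $\omega\xi_t^2\le r^2$. Apply $d-yy'$ to the first equation in (7), and use (8) and the second equation. This gives
$$
d\,\mathrm{Tr}_{n,\omega}H\le \mathrm{Tr}_{n,\omega}Q+d\sigma^2\,\mathrm{Tr}_{n,\omega}W[J].
$$
The assumption implies $\mathrm{Tr}_{n,\omega}Q\le1+r\,\mathrm{Tr}_{n,\omega}H$. Lemma 1 implies $W[J]_{tt}\le c_1=(\sum_j\|\sqrt\lambda\,\nu_j\|r^j)^2<\infty$, where $\|\cdot\|$ is the $L^2$ norm. Therefore,
$$
(d-r)\sum_{t=0}^n\omega^ts_t\le1+dc_1\sigma^2\sum_{t=0}^n\omega^t .
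$$
Keeping only the term $t=n$ on the left gives (11). ∎

The Donoho–Tanner threshold of $\ell_1$ minimization is [1]
$$
\delta_{\rm DT}(\rho)=\min_{\alpha\ge0}\left\{\rho(1+\alpha^2)+(1-\rho)\mathbb E[(|Z|-\alpha)_+^2]\right\}.
$$

**Corollary 1:** If $\delta_{\rm BP}<\delta_*$, the posterior-mean denoisers attain (11) with $\beta=\delta_{\rm BP}$. If $\mathbb P(X\ne0)\le\rho$ and $\delta_{\rm DT}(\rho)<\delta_*$, soft thresholding at $\alpha\sqrt{s_t}$, with the minimizing $\alpha$, attains (11) with $\beta=\delta_{\rm DT}(\rho)$.

*Proof:* The posterior mean satisfies $\xi_t=e_{t+1}/s_t=\chi(s_t)$. Soft thresholding satisfies $e_{t+1}\le\delta_{\rm DT}s_t$ [1] and $0\le\xi_t\le\rho+(1-\rho)\mathbb P(|Z|>\alpha)$. The last bound equals $\delta_{\rm DT}$. This follows from the stationarity condition $\rho\alpha=(1-\rho)\mathbb E[(|Z|-\alpha)_+]$ and the identity $\mathbb E[(|Z|-\alpha)_+^2]=\mathbb P(|Z|>\alpha)-\alpha\mathbb E[(|Z|-\alpha)_+]$. ∎

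We next identify the limit in the noisy case. The fixed-point equation of Bayes-optimal OAMP/VAMP [4] can be written as
$$
\chi(s)=1-\eta(v/\sigma^2),\qquad v=\frac{s\chi(s)}{1-\chi(s)}.\tag{12}
$$

**Theorem 2:** Suppose that the prior is $\rho$-sparse with $\delta_{\rm BP}<\delta_*$, and use the posterior-mean denoisers. For all sufficiently small $\sigma>0$, (12) has a unique solution $s_*$. Furthermore, $s_t\ge s_*$ for all $t$, and $\sum_t(s_t-s_*)<\infty$.

*Proof:* Fix an admissible $r>\delta_{\rm BP}$. By Lemma 1 and (3), equation (2) holds on $[0,r]$. Since $\eta$ is strictly decreasing, (12) is equivalent to $sT(\chi(s))=\sigma^2$. On $[0,r]$, $T$ lies between two positive constants. Hence a solution exists, and every solution is of order $\sigma^2$.

Fix any solution $s_*$. Let $\xi=\chi(s_*)$, and let $v$ be as in (12). Then $(\sigma^2+v\lambda)\nu(\xi)=v+s_*$. From (3), we find
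$$
v(1-y)(1-y')K+\sigma^2W=s_*+L,
$$
with the positive series
$$
L(y,y')=\mathbb E\big[\lambda(\sigma^2+v\lambda)\{\nu(y)-\nu(\xi)\}\{\nu(y')-\nu(\xi)\}\big].
$$
Let $H'=H-s_*J$ and $R=\tilde Q-v\{(1-y)(1-y')\}[J]$. The SE becomes
$$
H'=K[R]+L[J].\tag{13}
$$

We first prove $R\succeq0$ and $H'\succeq0$ by induction on their leading blocks. Suppose that $H'\succeq0$ on the indices $\tau<t$, which is vacuous for $t=0$. We can then realize $h_\tau=h_*+h'_\tau$ for $\tau<t$, where $X$, $h_*\sim\mathcal N(0,s_*)$, and $h'$ are independent.

Let $q_*=\mathbb E[X|X+h_*]-X$ and $\tilde q_*=q_*-\xi h_*$. The error $q_*$ is orthogonal to all functions of $(X+h_*,h')$. Hence $\mathbb E[q_\tau q_*]=\xi s_*$ for $\tau\le t$. With $\xi_{-1}=0$, Stein's lemma gives
$$
\mathbb E[\tilde q_\tau\tilde q_*]=\xi s_*(1-\xi_{\tau-1}),\qquad \mathbb E[\tilde q_*^2]=\xi s_*(1-\xi).
$$
On the indices $\tau\le t$, $R$ is therefore the Gram matrix of the components of $\tilde q_\tau$ orthogonal to $\tilde q_*$. Thus $R\succeq0$ there, and (13) gives $H'\succeq0$ there.

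We next bound $H'$. The identity
$$
v(1-y)(1-y')+s_*yy'=\xi s_*+\frac{s_*}{1-\xi}(y-\xi)(y'-\xi)
$$
implies $R+(yy')[H']\preceq Q-\xi s_*J$. Applying (8) with $\omega=1$ to (13) yields
$$
d\,\mathrm{Tr}_{n,1}H'\le \mathrm{Tr}_{n,1}(Q-\xi s_*J)+d\,\mathrm{Tr}_{n,1}L[J].
$$

Write $\sqrt\lambda\{\nu(y)-\nu(\xi)\}=(y-\xi)\sum_j\Delta_jy^j$. Then $\sum_j\|\Delta_j\|r^j\le\sum_jj\|\sqrt\lambda\,\nu_j\|r^{j-1}<\infty$. Also, $Y$ has operator norm at most $r$, and $\sigma^2+v\lambda=O(s_*)$. Hence
$$
\mathrm{Tr}_{n,1}L[J]\le O(s_*)\Big\{\xi^2+\sum_{t<n}(\xi_t-\xi)^2\Big\}.
$$
Now use $e_{t+1}-\xi s_*=\xi_t(s_t-s_*)+s_*(\xi_t-\xi)$ and $|\xi_t-\xi|\le1$. For a constant $c$ independent of $\sigma$ and $n$, we obtain
$$
(d-r)\sum_{t\le n}(s_t-s_*)\le1+cs_*+c\sum_{t<n}s_*|\chi(s_t)-\chi(s_*)|.\tag{14}
$$

It remains to absorb the last sum. The first two derivatives of the minimum mean-square error with respect to $1/s$ are $-\mathbb E[M_2^2]$ and $\mathbb E[2M_2^3-M_3^2]$, where $M_j$ is the $j$th central posterior moment of $X$ [19]. Since $M_j$ is $(-\sqrt s)^j$ times that of $Z$, these derivatives are $O(s^2)$ and $O(s^3)$. As a function of $\ln s$, therefore, $\chi$ has a bounded second derivative. It also converges as $s\to0$, so that $s\chi'(s)\to0$.

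For any $\epsilon>0$ and all sufficiently small $s_*$, it follows that
$$
s_*|\chi(s)-\chi(s_*)|\le\epsilon(s-s_*)\quad\text{for all }s\ge s_* .
$$
Indeed, the derivative bound covers $s\le(1+1/\epsilon)s_*$, and $0\le\chi\le1$ covers the rest. Taking $\epsilon<(d-r)/c$ in (14) proves $\sum_t(s_t-s_*)<\infty$. Every solution is thus the limit of $s_t$, so the solution is unique. ∎

### C. Converse Theorem

**Theorem 3:** Let $\{f_t\}$ and $\sigma\ge0$ be arbitrary, and suppose that $\{s_t\}$ and $\{e_t\}$ are bounded. Define
$$
\xi=\liminf_{t\to\infty}\xi_t,\qquad k=\mathbb P(X_t\ne0\text{ for infinitely many }t).
$$
If $k<1$ and $k\le\xi$, then $\xi\le\delta_*$.

The theorem concerns the actual trajectory. Local instability of a fixed point would not suffice, because the trajectory might lie on a stable manifold.

*Proof:* We may assume $\xi>0$.

*Step 1: Conditioning on the past.* Let $\mathcal F_n$ be generated by $X,h_0,\dots,h_{n-1}$, and write $u^\perp=u-\mathbb E[u|\mathcal F_n]$. Let $H_n$ and $R_n$ be the covariance matrices of $h^\perp$ and $\tilde q^\perp$. Then $R_n\preceq\tilde Q$, and the rows $t\le n$ of $R_n$ vanish. Thus, $K[R_n]\preceq H$, and the same rows of $K[R_n]$ vanish.

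Since $h$ is Gaussian, the quadratic form of $H_{n+1}$ is that of $H$ minimized over the coordinates $t\le n$. Hence
$$
K[R_n]\preceq H_{n+1}\preceq H_n.\tag{15}
$$

We also have $(H_n)_{nn}>0$ for all $n$. For $n=0$, this follows from $K(0,0)>0$. If it holds for $n$, then $(R_n)_{n+1,n+1}>0$ because $f_n$ is non-affine. Equation (15) then gives the claim for $n+1$.

*Step 2: Generating functions.* Choose $n_0$ with $\xi_t>0$ for $t\ge n_0$, and let $n\ge n_0$. For a sequence $u$ that vanishes before time $n$, define
$$
\hat u(y)=\sum_{t\ge n}\frac{y^tu_t}{\xi_{n_0}\cdots\xi_{t-1}} .
$$
This transform maps $Y$ to multiplication by $y$. If $u$ is bounded in $L^2$, it converges in $L^2$ for $|y|<\xi$. Let $\hat h$, $\hat q$, and $\hat p=\hat q-y\hat h$ be the transforms of $h^\perp$, $q^\perp$, and $\tilde q^\perp$. By Step 1, neither $\hat h$ nor $\hat p$ vanishes identically.

Take $\lambda$ independent of all other variables. The sequence $F(Y)\tilde q^\perp$ has covariance $K[R_n]$, so it is bounded in $L^2$. Its transform $F\hat p$ is therefore holomorphic on $|y|<\xi$. Take its inner product with $\tilde q^\perp_{n+1}$ for fixed $\lambda$. This shows that $F$ times a non-zero scalar holomorphic function is holomorphic. Hence $F$ extends meromorphically to the disc. Away from its poles, (15) gives
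$$
\|F(y)\|\,\|\hat p(y)\|\le\|\hat h(y)\|.\tag{16}
$$

*Step 3: Elements that stay at zero.* Fix $y\neq0$ that is neither a pole of $F$ nor a zero of $\hat h$ for any $n$. This excludes only countably many points. The complex Gaussian variable $G=y\hat h(y)$ is independent of $\mathcal F_n$ and orthogonal to $\hat p$. Hence
$$
\mathbb E[\hat q\,\bar G]=\|G\|^2,\qquad\|\hat p\|^2=\|\hat q\|^2-\|G\|^2.\tag{17}
$$

Fix $n_1\le n$, and define
$$
\Omega=\{X_t=0\text{ for all }t\ge n_1\},\quad \gamma_n=\mathbb P(\Omega|\mathcal F_n),\quad \Omega_n=\{\gamma_n\ge1/2\}.
$$
We have $\hat q=U^\perp$, where $U$ is the transform of $\{X_t\}_{t\ge n}$ and vanishes on $\Omega$. Let $G'$ equal $\mathbb E[G1_\Omega|\mathcal F_n]/\gamma_n$ on $\Omega\cap\Omega_n$, and $G$ elsewhere. Then $\mathbb E[G'|\mathcal F_n]=0$, so that
$$
\|G\|^2=\mathbb E[U\bar G]=\mathbb E[U\bar G']=\mathbb E[\hat q\,\bar G']\le\|\hat q\|\,\|G'\|.\tag{18}
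$$

Use $\mathbb E[G1_\Omega|\mathcal F_n]=-\mathbb E[G1_{\Omega^c}|\mathcal F_n]$, the Cauchy–Schwarz inequality, and $\mathbb E|G|^4\le3\|G\|^4$. These give
$$
\|G'\|^2\le\mathbb P(\Omega_n^c)\|G\|^2+2\mathbb E[|G|^21_{\Omega_n\setminus\Omega}]\le k_n\|G\|^2,
$$
with $k_n=\mathbb P(\Omega_n^c)+2\sqrt{3\mathbb P(\Omega_n\setminus\Omega)}$. Combining this with (16)–(18) and cancelling $\|\hat h\|^2$ yields $(1-k_n)|y|^2\|F(y)\|^2\le k_n$.

Lévy's zero-one law gives $k_n\to\mathbb P(\Omega^c)$ as $n\to\infty$, and $\mathbb P(\Omega^c)\to k$ as $n_1\to\infty$. Since $k<1$, the limiting bound shows that $F$ has no poles. For every $a\in[k,\xi]\cap(0,1)$, we conclude that
$$
(1-a)|y|^2K(y,\bar y)\le a\quad\text{for all }|y|<a.\tag{19}
$$

*Step 4: Every $r<a$ is admissible.* Letting $y\uparrow a$ in (5) and (19) gives $a\le\bar\delta$. By (3), $T=\mathbb E[\lambda(1+yF)]$ is holomorphic on $|y|<a$.

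Suppose that $T(y_0)=0$ in this disc. The identity $\lambda(1+yF)=T\{1-(1-y)F\}$ forces $1+y_0F(y_0)=0$ on $\{\lambda>0\}$. Then $\mathbb E[F]=0$ gives $(1-\bar\delta)/(1-y_0)=1$. Thus $y_0=\bar\delta\ge a$, which is a contradiction.

Hence $\nu=(1+yF)/T$ is holomorphic too, and (4) and (5) imply $D(y,\bar y)>0$ and $B(y,\bar y)>0$. Choose $\varrho<a$ with $d=\varrho^2/a>r$. Multiplying (19) by $D$ gives $P_d(y,\bar y)\ge0$ on $|y|=\varrho$.

The harmonic function
$$
\mathrm{Im}\frac{y-d}{T(y)}=\frac{P_d(y,\bar y)\,\mathrm{Im}\,y}{|T(y)|^2}
$$
is therefore non-negative on the boundary of the upper half-disc of radius $\varrho$, and hence inside it. On $|y|=r$, we obtain $\Phi_r=P_d+(d-r)B>0$.

Thus $a\le\delta_*$ for every such $a$. Since $\delta_*<1$, it follows that $\xi\le\delta_*$. ∎

The next corollary covers the algorithm simulated in [6].

**Corollary 2:** Let $\sigma>0$, and use soft thresholding with thresholds converging to a positive number. If $h_t$ converges almost surely, the limiting estimate is non-zero with probability at most $\delta_*$.

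*Proof:* Convergence of the Gaussian sequence bounds $s_t$, and hence $e_t$. From (3) and the Cauchy–Schwarz inequality, $W[J]_{tt}\ge1$, so that $s_t\ge\sigma^2$. The limit of $X+h_t$ therefore has a positive density. It follows that the indicator of $X_t\ne0$ converges almost surely, and that $k<1$. Since $\xi_t=\mathbb P(X_{t+1}\ne0)$, we have $\xi=k$, and Theorem 3 applies. ∎

### D. Recoverable Signal Densities

Let $\sigma=0$. We say that CAMP *recovers* a prior if some uniformly Lipschitz sequence $\{f_t\}$ achieves $e_t\to0$ and, almost surely, $1\{X_t\ne0\}=1\{X\ne0\}$ for all large $t$.

**Theorem 4:** CAMP recovers a $\rho$-sparse prior if $\delta_{\rm BP}<\delta_*$, and does not recover it if $\rho>\delta_*$. For every $\rho<\delta_*$, it recovers some $\rho$-sparse prior. Thus, $\delta_*$ is the supremum of the recoverable signal densities.

*Proof:* For the first statement, fix $\beta\in(\delta_{\rm BP},\delta_*)$ and a small $\bar s>0$. Use the posterior mean when $s_t>\bar s$. Otherwise, let $\theta_t=s_t^{3/8}$, and let $f_t(u)$ equal $0$ for $|u|\le\theta_t$ and $u$ for $|u|\ge2\theta_t$, with linear interpolation. In the latter case, the bounded density gives
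$$
\begin{aligned}
e_{t+1}&\le\rho s_t+\mathbb E[h_t^2;|h_t|>\theta_t]+O(\theta_t^3)=\{\rho+o(1)\}s_t,\\
0\le\xi_t&\le\rho+2\mathbb P(|h_t|>\theta_t)+O(\theta_t)=\rho+o(1)
\end{aligned}
$$
as $\bar s\to0$. Theorem 1 therefore applies, and $s_t$ decays exponentially. Only finitely many posterior means are used, so $\{f_t\}$ is uniformly Lipschitz. By the Borel–Cantelli lemma, $|h_t|\le\theta_t$ eventually. Since $\theta_t\to0$, the support is identified.

For the second statement, suppose that the prior is recovered. Then $k=\rho$, and $e_{t+1}\ge\mathrm{mmse}(s_t)$ gives $s_t\to0$. By Theorem 3, it suffices to show that $\xi_t\to\rho$.

The event $X=0$ contributes $o(1)$ to $\xi_t$, because $f_t'=0$ almost everywhere on $\{f_t=0\}$. Let $p$ be the density of $X$ given $X\neq0$. Its Gaussian smoothing converges to $p$ in $L^1$, so the event $X\ne0$ contributes $\rho\int f_t'p+o(1)$. Every subsequence of $\{f_t\}$ has a locally uniform subsequential limit $f$, and $f(u)=u$ almost everywhere on $\{p>0\}$. Hence $f'=1$ almost everywhere on that set. Weak-$*$ convergence of the derivatives gives $\int f_t'p\to1$.

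For the last statement, we spread the signal over many scales, as in power allocation [20]. Given $X\ne0$, let $X\sim\mathcal N(0,v_j)$, where $j$ is uniform on $\{1,\dots,n\}$ and $v_j\propto b^j$. Estimate $X$ from $X+\sqrt sZ$ by hard thresholding at $\alpha\sqrt s$.

For a component of variance $v$, the risk divided by $s$ is at most $2(1+\alpha^2)$. It tends to $\mathbb E[Z^2;|Z|>\alpha]$ as $v/s\to0$, and to $1$ as $v/s\to\infty$. For each $s$, at most one $j$ satisfies $b^{-1/2}<v_j/s<b^{1/2}$. Hence
$$
\limsup_{b\to\infty}\delta_{\rm BP}\le\rho+\mathbb E[Z^2;|Z|>\alpha]+\frac{2(1+\alpha^2)}n .
$$
Choosing $\alpha$, $n$, and $b$ large, in this order, gives $\delta_{\rm BP}<\delta_*$. ∎

## V. Closed-Form Solutions

Suppose that $T$ is holomorphic and zero-free on $|y|\le r$. Let $\psi(\vartheta)=\arg T(-re^{i\vartheta})$, with $\psi(0)=0$. Then
$$
\Phi_r(\pi-\vartheta)=|T(-re^{i\vartheta})|\,\frac{\sin\{\vartheta/2-\psi(\vartheta)\}}{\sin(\vartheta/2)}.\tag{20}
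$$
Thus, $r$ is admissible if $-\pi/2<\psi(\vartheta)\le c\vartheta$ on $[0,\pi]$ for some $c<1/2$. It is not admissible if $\psi'(0)\ge1/2$.

**Corollary 3:** Let $\boldsymbol A=\boldsymbol A_n\cdots\boldsymbol A_1$ have independent factors, where $\boldsymbol A_l$ has $\delta_lN$ rows and independent $\mathcal N(0,1/(\delta_lN))$ elements. Then $\delta_*$ is the positive solution of
$$
\sum_{l=1}^n\frac{\delta_*}{\delta_l+\delta_*}=\frac12 .
$$
In particular, $\delta_*=\delta/(2n-1)$ if every $\delta_l$ equals $\delta$.

*Proof:* The S-transform of the product is $\prod_l(1+z/\delta_l)^{-1}$ [17], [21], so that $T(y)=\prod_l(1-y/\delta_l)$. By Lemma 1, we need only consider $r<\min_l\delta_l$. For $0<c<1$,
$$
0\le\arg(1+ce^{i\vartheta})\le \frac{c\vartheta}{1+c},\tag{21}
$$
because the derivative $1-\mathrm{Re}(1+ce^{i\vartheta})^{-1}$ is largest at $\vartheta=0$. Hence $0\le\psi(\vartheta)\le\psi'(0)\vartheta$, with $\psi'(0)=\sum_lr/(\delta_l+r)$. Now apply (20). ∎

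**Corollary 4:** Let $\boldsymbol A$ have $M$ singular values in geometric progression with condition number $\kappa>1$, as in [6, Corollary 2]. Let $a=\ln\kappa$.

1. If $a<\pi/2$ and $\tan a\le(1+\delta)a$, then $\delta_*=\delta$.
2. For all $\kappa$, $\delta_*\le\pi\delta/(2a)$.
3. As $\kappa\to\infty$, $\delta_*\sim w_0\delta/(2a)$, where $w_0\approx1.256$ is the positive root of $e^w=1+2w$.

*Proof:* Let $C=2a/\delta$ and $\mathrm{sh}(x)=x^{-1}\sinh x$. The generating function in [6] gives
$$
T(y)=\frac{Cy}{1-y}\left(\frac1{e^{Cy}-1}-\frac1{\kappa^2-1}\right),\qquad
T(-z)=\frac{1+z/\delta}{1+z}\,\frac{\mathrm{sh}(a+az/\delta)}{\mathrm{sh}(a)\,\mathrm{sh}(az/\delta)} .
$$

For the first statement, let $z=re^{i\vartheta}$ with $r<\delta$. The last factor has phase $\psi_1=\mathrm{Im}\int_0^a\ell(az/\delta+t)\,\mathrm dt$, where $\ell(x)=\coth x-1/x$. Integrating $\ell'(x)=-\sum_{j\ne0}(x+ij\pi)^{-2}$ vertically gives $|\mathrm{Im}\,\ell(x)|\le1/u-\cot u$ for $u=\mathrm{Im}\,x\in(0,\pi)$. The ratio of this bound to $u$ is increasing. Hence
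$$
|\psi_1|\le\frac r\delta(1-a\cot a)\sin\vartheta\le\frac{r\sin\vartheta}{1+\delta}\le\arg(1+z).
$$
Together with (21), this yields $-1<\psi\le\arg(1+z/\delta)\le r\vartheta/(\delta+r)$. Thus, every $r<\delta$ is admissible.

For the second statement, note that $(1-y)T(y)/y$ is real at $y=i\pi/C$, so that $D(y,\bar y)=0$ there. By Lemma 1 and (4), every admissible $r$ is smaller than $\pi/C$.

For the last statement, let $r=w/C$ with $w\le\pi$. As $\kappa\to\infty$, $T(-z/C)$ converges to $z/(1-e^{-z})$ locally uniformly on $|z|<2\pi$. Hence (20) converges uniformly in $(w,\vartheta)$. The limiting phase has $\psi'(0)=1-w/(e^w-1)$, which exceeds $1/2$ exactly when $w>w_0$. This proves the upper bound.

For $w<w_0<1.3$, let $x=(w/2\pi)^2$. The product formula for $\sinh$ gives
$$
\psi(\vartheta)=\frac w2\sin\vartheta+\sum_{j\ge1}(-1)^j\frac{\zeta(2j)}jx^j\sin2j\vartheta ,
$$
where $\zeta$ is the Riemann zeta function. In particular, $|\psi|<1$. Using $1-\cos2j\vartheta\le4j^2(1-\cos\vartheta)$, we obtain
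$$
\psi'(0)-\psi'(\vartheta)\ge(1-\cos\vartheta)\Big\{\frac w2-8\zeta(2)\sum_{j\text{ odd}}j^2x^j\Big\}\ge(1-\cos\vartheta)\Big(\frac w2-\frac{1.1w^2}3\Big)\ge0.
$$
Thus $\psi(\vartheta)\le\psi'(0)\vartheta$, and $w/C$ is admissible for large $\kappa$. ∎

At the compression rate $\delta\approx0.6$ simulated in [6], CAMP therefore attains both the BP and Donoho–Tanner thresholds for $\kappa\le e$. For $\kappa>e^{\pi/2}\approx4.81$, it has $\delta_*<\delta$ at every compression rate.

Theorem 4 does not decide an individual prior with $\rho\le\delta_*\le\delta_{\rm BP}$. The converse relies on estimates that become exactly zero, so it does not cover the posterior mean itself. Damping and the additional taps of [7] are also outside its scope.
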